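\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator{\Sk}{Sk}
\DeclareMathOperator{\Diff}{Diff}

\title{Near-Optimal First-order Methods for Variational Inequalities\\
with Nonconcave Quadratic Semi-Infinite Constraints}
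\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monotone variational inequalities with smooth semi-infinite constraints can be solved to accuracy $\eps$ with $O(1/\eps)$ gradient evaluations if the constraints are concave in their index. Robust quadratic constraints and linear matrix inequalities are quadratic in the index but not concave, and the known nearly dimension-free bound for them is $\wt O(\eps^{-5/2})$. We give a randomized method that uses $\wt O(1/\eps)$ iterations and $\wt O(\eps^{-3/2})$ gradient evaluations, and we prove that every randomized method needs $\Omega(\eps^{-3/2})$ evaluations. In particular, the matrix--vector complexity of minimizing the largest eigenvalue over the simplex, the standard game form of semidefinite feasibility, is $\wt\Theta(\eps^{-3/2})$. In the $\ell_1$ geometry these bounds involve the usual Lipschitz constants. In the Euclidean geometry they involve the Frobenius norm of the mixed Hessian of the constraint. This is unavoidable: if only its spectral norm is bounded, we show that $\Omega(\eps^{-5/2})$ evaluations are necessary.
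\end{abstract}

\section{Introduction}

Let $F$ be a monotone operator on a simple convex compact set $X\subset\R^n$. The variational inequality with semi-infinite constraints (VI--SIP) asks for $x^*\in\wt X$ with $\ip{F(x^*)}{x-x^*}\ge0$ for all $x\in\wt X$, where
\begin{equation}\label{eq:set}
\wt X=\{x\in X:\ g_i(x,y_i)\le0\ \text{ for all } y_i\in Y_i,\ i=1,\dots,m\}.
\end{equation}
Thilakasiri and Boob \cite{TB} solve smooth problems of this kind with $O(1/\eps)$ gradient evaluations, provided that each $g_i$ is convex in $x$ and concave in $y_i$.

Concavity excludes a basic model of robust optimization, the quadratic constraint with ellipsoidal uncertainty:
\begin{equation}\label{eq:rq}
\Big|\Big(P_0+\sum_k y_kP_k\Big)x\Big|^2+c^\top x+c_0\le0\qquad\text{for all }|y|\le1 .
\end{equation}
This constraint is convex in $y$. It is also the first numerical example of \cite{TB}, so that example, as written, lies outside the theory developed there. The same is true of a linear matrix inequality, written as $y^\top A(x)y\le0$ for all $|y|\le1$.

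In both cases a worst index can be found by about $\eps^{-1/2}$ Lanczos steps. Using it in a subgradient method gives $\wt O(\eps^{-5/2})$ gradient evaluations. This paper determines how much of the gap between $\eps^{-1}$ and $\eps^{-5/2}$ is real.

\subsection{Literature Review}

For a concave index, single-loop methods with rate $O(1/K)$ were given by Yao, Lin and Yang \cite{YLY} for optimization and in \cite{TB} for VIs. Constraint \eqref{eq:rq} has an exact semidefinite reformulation \cite{BN98}. First-order methods that avoid this reformulation \cite{BHKM,HK,PS} take $O(\eps^{-2})$ iterations, each involving a trust-region or eigenvalue problem.

For eigenvalue minimization, Mirror-Prox \cite{Nem} and smoothing \cite{NesSDP} take $\wt O(1/\eps)$ iterations, but each iteration forms a full matrix exponential. Methods based on matrix--vector products \cite{AHK,BBN,AL,CDST,YTFUC} replace the exponential by approximate eigenvectors or random probes. The best of them use $\wt O(\eps^{-2})$ such vectors and $\wt O(\eps^{-5/2})$ products. To our knowledge, no better bound with polylogarithmic dependence on the dimensions was known.

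Our method borrows several ideas. Its estimator is Hutch++ \cite{MMMW}, which rests on the randomized range finder \cite{HMT}. Applying Hutch++ to differences of matrices, and arranging the differences in a binary tree, comes from dynamic trace estimation \cite{DM,WZZ}. Lee and Padmanabhan \cite{LP} estimate changes of a matrix exponential to accelerate semidefinite programs with diagonal constraints. Charging variance to the movement of the iterates follows \cite{CJST}. Karmarkar, O'Carroll and Sidford \cite{KOS} control such movement for matrix games by a multi-point proximal method. Our elementary step is dual extrapolation \cite{NesDE}.

Matrix--vector lower bounds for principal components are proved in \cite{SER}. We use the Wishart conditioning argument of Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW}, together with a new potential function.

\subsection{Contributions}

First, we recover the rate $\wt O(1/K)$ for VI--SIP with a quadratic index, without concavity (Theorem~\ref{thm:upper}). On average, an iteration applies a matrix exponential to only $O(\log K)$ vectors, which gives $\wt O(\eps^{-3/2})$ gradient evaluations in total. The main device is a slight damping at every dyadic time scale. It bounds the total squared movement of the matrix multiplier at all scales at once, and this pays for the variance of the sketches.

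Second, we prove a matching lower bound for all randomized methods (Theorem~\ref{thm:lower}). It holds with $F=0$ and a single constraint that is affine in $x$. The same instances show that the exponent $5/2$ cannot be improved under Euclidean Lipschitz assumptions alone.

Finally, we apply both results to semidefinite feasibility and to \eqref{eq:rq}. For semidefinite feasibility, the number of matrix--vector products drops by a factor $1/\eps$ and becomes optimal up to logarithms (Corollary~\ref{cor:sdp}). Table~\ref{tab} summarizes the bounds.

\subsection{Notation and Preliminaries}

Fix $p\in[1,2]$ and let $1/p+1/q=1$. On $\R^n$ we write $\|\cdot\|=\|\cdot\|_p$ and $\|\cdot\|_*=\|\cdot\|_q$. The Euclidean norm of other vectors is $|\cdot|$. The spectral, Frobenius and trace norms are $\|\cdot\|_\op$, $\|\cdot\|_\Fr$ and $\|\cdot\|_{\tr}$. The symbol $\wt O$ hides powers of logarithms of the dimensions and of the displayed ratios.

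Until Section~\ref{sec:robust}, each $Y_i$ is a unit ball and $g_i(x,y_i)=y_i^\top A_i(x)y_i$ with $A_i(x)$ symmetric. Put $A=\diag(A_1,\dots,A_m)$, a $d\times d$ matrix. The largest constraint violation at $x$ is $\viol(x)=[\lambda_{\max}(A(x))]_+$.

For a tuple $B=(B_1,\dots,B_n)$ of symmetric matrices, define
\[
B[x]=\sum_jx_jB_j,\qquad B^*Y=(\ip{B_j}{Y})_{j\le n},\qquad
\tn B=\max_{|v|\le1}\big\|(|B_jv|)_{j\le n}\big\|_* .
\]
H\"older's inequality and duality give $\|B[x]\|_\op\le\tn B\|x\|$ and $\|B^*Y\|_*\le\tn B\|Y\|_{\tr}$. The tuple of partial derivatives of $A$ is $\partial A(x)$.

\begin{assumption}[Convexity and compactness]\label{a1}
$X$ is convex and compact with diameter at most $D$, $F$ is monotone, and each $g_i(\cdot,y_i)$ is convex.
\end{assumption}

\begin{assumption}[Solution and multiplier bound]\label{a2}
There are $x^*\in\wt X$ and a known $\Lambda\ge1$ such that $\ip{F(x^*)}{x-x^*}+\Lambda\viol(x)\ge0$ for all $x\in X$.
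\end{assumption}

By convexity, the KKT conditions assumed in \cite{TB} imply this for $\Lambda\ge\max\{1,\|\lambda^*\|_1\}$.

\begin{assumption}[Smoothness]\label{a3}
For all $x,x'\in X$,
\begin{gather*}
\|F(x)-F(x')\|_*\le L_F\|x-x'\|,\qquad \|A(x)\|_\op\le L_{yy},\\
\tn{\partial A(x)}\le L_{yx},\qquad \tn{\partial A(x)-\partial A(x')}\le L_{xx}\|x-x'\|.
\end{gather*}
\end{assumption}

Let $M\le L_{yx}$ be a Lipschitz constant of $A$ in the spectral norm. For $p=1$ we have $\tn B=\max_j\|B_j\|_\op$. Then one can take $L_{yx}=M$, and $L_{xx}$ is the usual Lipschitz constant of $\nabla_xg_i$. For $p=2$, the number $2L_{yx}$ bounds the Frobenius norm of $\nabla^2_{xy}g_i$, whereas $2M$ bounds its spectral norm.

An \emph{oracle call} at $(x,y_1,\dots,y_m)$ returns the values and gradients of all $g_i$. By scaling and polarization, one call gives $A(x)v$ and two calls give $\partial A(x)^*(uv^\top)$. A point $\bar x\in X$ is an \emph{$\eps$-solution} if $\viol(\bar x)\le\eps$ and $\ip{F(u)}{\bar x-u}\le\eps$ for all $u\in\wt X$. Arithmetic is exact throughout.

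\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
Index & Geometry and constant & Upper bound & Lower bound\\
\hline
concave & $\ell_2$, Lipschitz & $O(\eps^{-1})$ \cite{TB} & \\
quadratic & $\ell_1$, Lipschitz & $\wt O(\eps^{-3/2})$ (Theorem~\ref{thm:upper}) & $\Omega(\eps^{-3/2})$\\
quadratic & $\ell_2$, Frobenius & $\wt O(\eps^{-3/2})$ (Theorem~\ref{thm:upper}) & $\Omega(\eps^{-3/2})$\\
quadratic & $\ell_2$, Lipschitz & $\wt O(\eps^{-5/2})$ (subgradient and Lanczos) & $\Omega(\eps^{-5/2})$\\
\hline
\end{tabular}
\caption{Oracle calls. The lower bounds are those of Theorem~\ref{thm:lower}.}\label{tab}
\end{table}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] Let $\psi$ be continuous and $\mu$-strongly convex on a compact convex set. Let $z(\theta)$ attain $\psi^*(\theta)=\max_z\{\ip\theta z-\psi(z)\}$. Then, in the corresponding pair of dual norms,
\[
\tfrac\mu2\|z(\theta')-z(\theta)\|^2\le\psi^*(\theta')-\psi^*(\theta)-\ip{\theta'-\theta}{z(\theta)}\le\tfrac1{2\mu}\|\theta'-\theta\|_*^2 .
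\]
\item[(F2)] $\tr(Y\ln Y)$ is $\frac1{2\Gamma}$-strongly convex for $\|\cdot\|_{\tr}$ on $\{Y\succeq0:\tr Y\le\Gamma\}$ \cite{BN05}.
\item[(F3)] For $2\le q<\infty$, the function $\frac{q-1}2\|\cdot\|_p^2$ is $1$-strongly convex, and martingale differences satisfy $\E\|\sum Z_a\|_q^2\le q\sum\E\|Z_a\|_q^2$.
\item[(F4)] A polynomial $\xi$ of degree two in Gaussian variables satisfies $(\E|\xi|^q)^{2/q}\le q^2\E\xi^2$ for $q\ge2$ \cite{Jan}.
\item[(F5)] On $[0,b]$, the function $e^{-t}$ is approximated within $\delta$ by an explicit polynomial of degree $O(\sqrt{(b+\ln(1/\delta))\ln(1/\delta)})$ \cite{SV}.
\item[(F6)] If $k\ge l$, the singular values of a standard Gaussian $k\times l$ matrix lie within $\sqrt l+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$ \cite{DS}.
\end{enumerate}

\section{The Dyadic Constraint Sketching Method}

If $q>2+\ln n$, we replace $q$ by $2+\ln n$ and $p$ by its conjugate. This changes the constants by at most a factor $e^2$. We then rescale $x$ and $F$ so that $D=\Lambda=1$, and put $G=L_F+L_{yx}+L_{xx}$ in the new units.

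Let $\omega$ be continuous and $1$-strongly convex on $X$, with $0=\omega(x_0)\le\omega\le\Omega$. By (F3) we can take $\Omega=O(q)$. The method has $K=2^J$ elementary steps and $N=J+1$ levels. Its parameters are a step size $\eta$, a number $\Gamma\ge2$, and
\[
\alpha=\frac1{2N},\qquad \delta=\frac1{2K}.
\]

\paragraph{States.}
A state is a triple $s=(\theta,w,b)\in\R^n\times\R_+\times X$, consisting of a dual vector, a total weight and a running average. Convex combinations of states are formed in the coordinates $(\theta,w,wb)$. The primal point of $s$ is $x(s)=\arg\max_{x\in X}\{\ip\theta x-\omega(x)\}$. An elementary update is
\[
s\oplus(h,x)=\Big(\theta-\eta(F(x)+h),\ w+\eta,\ \frac{wb+\eta x}{w+\eta}\Big).
\]
The multiplier and the worst-case index are replaced by one matrix, which approximates $e^{wA(b)}/d$:
\[
\wt Y(s)=\pi(wA(b))/d .
\]
Here $\pi$ is the polynomial from (F5), shifted and scaled so that $|\pi(t)-e^t|\le\delta$ on $[-\eta KL_{yy},\ln(\Gamma d)]$. This matrix is never formed. Multiplying it by a vector takes $\deg\pi$ oracle calls. The method tracks the constraint gradient $\wt h(s)=\partial A(b)^*\wt Y(s)$ through sketches of its changes.

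\paragraph{Sketches.}
For a symmetric $\Delta$ and $k\ge1$, draw independent standard Gaussian matrices $S\in\R^{d\times(2k+1)}$ and $U\in\R^{d\times k}$. Let $\Pi$ be the orthogonal projector onto the range of $\Delta S$, and set
\[
\Sk_k(\Delta)=\Pi\Delta+\tfrac1k(I-\Pi)\Delta\,UU^\top .
\]
This is a sum of at most $3k+1$ outer products, and it is computed from at most $5k+2$ products with $\Delta$. Using fresh sketches, define
\[
\Diff_k(s,s')=\partial A(b')^*\Sk_k\big(\wt Y(s')-\wt Y(s)\big)+\big(\partial A(b')-\partial A(b)\big)^*\Sk_k\big(\wt Y(s)\big).
\]

\begin{algorithm}[ht]
\caption{Dyadic constraint sketching}\label{alg}
\begin{algorithmic}[1]
\State $s_0\gets(0,0,x_0)$ and $\hat h_0\gets\partial A(x_0)^*\Sk_K(\wt Y(s_0))$
\State $\bar s=(\bar\theta,\bar w,\bar x)\gets\textsc{Run}(J,s_0,\hat h_0)$; \textbf{output} $\bar x$
\Procedure{Run}{$\ell,s,\hat h$}
\State \textbf{if} $\ell=0$ \textbf{then} $s'\gets s\oplus(\hat h,x(s))$ \textbf{else} $s'\gets\textsc{Run}(\ell-1,s,\hat h)$
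\State $\hat h'\gets\hat h+\Diff_{2^\ell}(s,s')$
\State \textbf{if} $\ell=0$ \textbf{then} $s''\gets s\oplus(\hat h',x(s'))$ \textbf{else} $s''\gets\textsc{Run}(\ell-1,s',\hat h')$
\State \Return $s^+=\alpha s+(1-\alpha)s''$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The invocations of \textsc{Run} are the nodes of a binary tree with $K$ leaves. On each level, the sketch sizes add up to $K$.

\subsection{Convergence Analysis}

The sketch has error of order $1/k$, rather than $1/\sqrt k$. This is the Hutch++ bound \cite{MMMW}, here for $n$ traces at once.

\begin{lemma}\label{lem:sk}
$\E\Sk_k(\Delta)=\Delta$, and every tuple $B$ satisfies
\[
\E\|B^*(\Sk_k(\Delta)-\Delta)\|_*^2\le q^2\tn B^2\|\Delta\|_{\tr}^2/k^2 .
\]
\end{lemma}

\begin{proof}
Unbiasedness follows from $\E UU^\top=kI$. Put $R=(I-\Pi)\Delta$. If $k\ge d$, then $R=0$ almost surely, so assume $k<d$.

Following \cite{HMT}, write $\Delta=V_1\Sigma_1V_1^\top+V_2\Sigma_2V_2^\top$, where $\Sigma_1$ holds the $k$ eigenvalues of largest modulus. The matrices $S_i=V_i^\top S$ are independent and Gaussian. The mean of an inverse Wishart matrix gives $\E\|S_1^\dagger\|_\Fr^2=1$. Hence
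\[
\E\|R\|_\Fr^2\le\E\|\Delta-\Delta SS_1^\dagger V_1^\top\|_\Fr^2
=\|\Sigma_2\|_\Fr^2+\E\|\Sigma_2S_2S_1^\dagger\|_\Fr^2=2\|\Sigma_2\|_\Fr^2 .
\]
Moreover, $\|\Sigma_2\|_\Fr^2\le\|\Sigma_1\|_{\tr}\|\Sigma_2\|_{\tr}/k\le\|\Delta\|_{\tr}^2/(4k)$.

Given $S$, coordinate $j$ of the error is $\frac1k\tr(U^\top B_jRU)-\tr(B_jR)$. It is centered, with variance at most $2\|B_jR\|_\Fr^2/k$. By Jensen's inequality and (F4), the conditional mean of the squared $\ell_q$ norm of the error is at most
\[
\frac{2q^2}k\big\|(\|B_jR\|_\Fr^2)_j\big\|_{q/2}\le\frac{2q^2}k\tn B^2\|R\|_\Fr^2 .
\]
The last step is the triangle inequality in $\ell_{q/2}$ over the columns of $R$. Now average over $S$.
\end{proof}

For the analysis we cap the trace of the multiplier. Define
\[
\varphi(H)=\max\{\ip HY-\tr(Y\ln(dY)-Y):\ Y\succeq0,\ \tr Y\le\Gamma\}.
\]
The maximizer is $\min\{1,\Gamma d/\tr e^H\}\,e^H/d$. Testing $Y=0$ and $Y=2yy^\top$ with $|y|=1$ shows that
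\begin{equation}\label{eq:phi}
\varphi(H)\ge0,\qquad \varphi(H)\ge2[\lambda_{\max}(H)]_+-2\ln d .
\end{equation}
Also $\varphi(0)=1$. Let $Y(s)$ be the maximizer for $H=wA(b)$, and put $h(s)=\partial A(b)^*Y(s)$.

In the \emph{capped run}, $\wt Y(s)$ is replaced by $Y(s)$ whenever $\tr Y(s)=\Gamma$. All states of a run have $w\le\eta K$. Therefore, in the capped run,
\begin{equation}\label{eq:approx}
\|\wt Y(s)-Y(s)\|_{\tr}\le\delta .
\end{equation}
We analyze the capped run, and show at the end that it usually coincides with Algorithm~\ref{alg}.

For states $s,s'$ and a point $u\in X$, define
\begin{align*}
\Phi(s)&=\omega^*(\theta)+\varphi(wA(b)),\\
P_u(s)&=\Phi(s)-\ip\theta u+w\ip{F(u)}{b-u},\\
\rho(s,s')&=\tfrac12\|x(s)-x(s')\|^2+\tfrac1{4\Gamma}\|Y(s)-Y(s')\|_{\tr}^2,\\
T_s(s')&=\ip{\theta'}{x(s)}+w'\ip{Y(s)}{A(b)+\partial A(b)[b'-b]}.
\end{align*}
Both $T_s$ and $P_u-\Phi$ are linear in the coordinates $(\theta,w,wb)$ of their argument.

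\begin{lemma}\label{lem:pot}
Let $\mathcal D=\Phi(s')-\Phi(s)-T_s(s')+T_s(s)$. Then $\mathcal D\ge\rho(s,s')$. If $w'=w$, then also
\[
\mathcal D\le\tfrac12\|\theta'-\theta\|_*^2+\Gamma\big(w^2G^2+\tfrac12wG\big)\|b'-b\|^2 .
\]
\end{lemma}

\begin{proof}
$\mathcal D$ is the sum of the Bregman divergence of $\omega^*$, the Bregman divergence of $\varphi$, and
\[
w'\ip{Y(s)}{A(b')-A(b)-\partial A(b)[b'-b]} .
\]
By Assumptions~\ref{a1} and~\ref{a3}, this last term lies between $0$ and $\frac12w'\Gamma G\|b'-b\|^2$. Bound the two divergences by (F1) and (F2), using $\|A(b')-A(b)\|_\op\le G\|b'-b\|$.
\end{proof}

We attach a subscript $a$ to the variables of node $a$. Put $\rho_a=\rho(s_a,s_a')$ and $\mathcal R=\sum_a\rho_a$, and let
\begin{align*}
\zeta_a&=\hat h_a'-\hat h_a-\big(\wt h(s_a')-\wt h(s_a)\big),\\
\sigma_a&=G\|\wt Y(s_a')-\wt Y(s_a)\|_{\tr}+G\|b_a'-b_a\|\,\|\wt Y(s_a)\|_{\tr}.
\end{align*}
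Then $\|\wt h(s_a')-\wt h(s_a)\|_*\le\sigma_a$. Let $\E_a$ denote expectation given everything that precedes the sketches of node $a$. If $a$ has level $\ell$, Lemma~\ref{lem:sk} and Minkowski's inequality give
\begin{equation}\label{eq:noise}
\E_a\zeta_a=0,\qquad \E_a\|\zeta_a\|_*^2\le q^2\sigma_a^2/4^\ell .
\end{equation}
For a leaf $t$, write $x_t=x(s_t')$ and $Y_t=Y(s_t')$. Set $\tau=\eta G$ and assume $\tau\le1$.

\begin{lemma}\label{lem:step}
For every $u\in X$, every node $a$ and every leaf $t$,
\begin{align}
P_u(s_a^+)-P_u(s_a)&\le(1-\alpha)\big(P_u(s_a'')-P_u(s_a)\big)-\alpha\rho(s_a,s_a^+),\label{eq:node}\\
P_u(s_t'')-P_u(s_t)&\le\eta\ip{Y_t}{A(u)}+\eta\ip{\hat h_t'-h(s_t')}{u-x_t}
-(1-6\Gamma\tau)\rho_t+\tfrac32\eta^2\big(\sigma_t^2+\|\zeta_t\|_*^2\big).\label{eq:leaf}
\end{align}
\end{lemma}

\begin{proof}
Apply the lower bound of Lemma~\ref{lem:pot} with base $s_a^+$ at $s_a$ and at $s_a''$. Averaging with weights $\alpha$ and $1-\alpha$ cancels the linear terms and gives \eqref{eq:node}.

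For a leaf, drop the subscript and write $x=x(s)$ and $x'=x(s')$. Then $w''=w'\ge\eta$ and $w'(b''-b')=\eta(x'-x)$. Use Lemma~\ref{lem:pot} with base $s'$, from below at $s$ and from above at $s''$:
\begin{align*}
\Phi(s'')-\Phi(s)\le{}&T_{s'}(s'')-T_{s'}(s)-\rho(s,s')\\
&+\tfrac{\eta^2}2\|F(x')-F(x)+\hat h'-\hat h\|_*^2+\Gamma(\tau^2+\tfrac\tau2)\|x'-x\|^2 .
\end{align*}
The second line is at most $3\Gamma\tau\|x'-x\|^2+\frac32\eta^2(\sigma^2+\|\zeta\|_*^2)$, and $\|x'-x\|^2\le2\rho(s,s')$.

Convexity gives $A(b')+\partial A(b')[u-b']\preceq A(u)$. Therefore
\[
T_{s'}(s'')-T_{s'}(s)\le-\eta\ip{F(x')+\hat h'}{x'}+\eta\ip{Y(s')}{A(u)}+\eta\ip{h(s')}{x'-u}.
\]
Between $s$ and $s''$, the function $P_u-\Phi$ changes by $\eta\ip{F(x')+\hat h'}u+\eta\ip{F(u)}{x'-u}$. Add these relations and use $\ip{F(u)-F(x')}{x'-u}\le0$.
\end{proof}

\begin{lemma}\label{lem:tree}
Let $\gamma=(1-\alpha)^N\ge\frac12$, and let $\bar x_a$ be the mean of $x_t$ over the leaves below $a$. Then $\bar w=\gamma\eta K$, $\bar x=\frac1K\sum_tx_t$, and
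\[
\sum_a\sigma_a^2\le12G^2(\Gamma\mathcal R+4\Gamma^2N),\qquad
\sum_a\|\bar x_a-x(s_a)\|^2\le8\mathcal R .
\]
\end{lemma}

\begin{proof}
By induction, a node of level $\ell$ adds $(1-\alpha)^{\ell+1}\eta2^\ell(1,\bar x_a)$ to $(w,wb)$. This gives the formulas for $\bar w$ and $\bar x$.

Number the nodes of level $\ell$ by $i=0,1,\dots$ in order of execution. The same formula shows that node $i$ has $w_a\ge i\eta2^\ell/2$ and $w_a'-w_a\le\eta2^\ell$. Hence
\[
\|b_a'-b_a\|\le\frac{w_a'-w_a}{w_a'}\le\frac2{i+2},\qquad\text{so}\qquad\sum_a\|b_a'-b_a\|^2\le3N .
\]
By \eqref{eq:approx}, $\sigma_a^2\le12G^2(\Gamma\rho_a+\delta^2+\Gamma^2\|b_a'-b_a\|^2)$. There are fewer than $2K$ nodes, so the first inequality follows.

Put $e_a=\|\bar x_a-x(s_a)\|^2$. At a leaf, $e_a\le2\rho_a$. If $a$ has children $a_1,a_2$, then
\[
2(\bar x_a-x(s_a))=(\bar x_{a_1}-x(s_{a_1}))+(\bar x_{a_2}-x(s_{a_2}))+(x(s_a')-x(s_a)).
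\]
Thus $e_a\le\frac34(e_{a_1}+e_{a_2}+2\rho_a)$. Summing over all nodes gives $\sum_ae_a\le\frac34\sum_ae_a+2\mathcal R$.
\end{proof}

\subsubsection{Step-size policy and complexity}

The next bound controls the gap and the total movement $\mathcal R$ together.

\begin{proposition}\label{prop}
Let $\tau=1/(100q^{3/2}N\Gamma)$. Put $\bar Y=\frac1K\sum_tY_t$ and
\[
\Xi=\sup_{u\in X}\{P_u(\bar s)-\bar w\ip{\bar Y}{A(u)}\}.
\]
Then the capped run satisfies $\E[\Xi+\frac\alpha4\mathcal R]\le2$.
\end{proposition}

\begin{proof}
At an internal node, $P_u(s_a'')-P_u(s_a)$ is the sum of the left sides of \eqref{eq:node} for the two children. Unroll \eqref{eq:node} from the root. Each leaf difference \eqref{eq:leaf} receives the weight $\gamma$, and each term $-\alpha\rho(s_a,s_a^+)$ receives a weight at least $\gamma$. For an internal node $a$ with first child $a_1$, we have $\rho_a=\rho(s_{a_1},s_{a_1}^+)$. Since $P_u(s_0)=1$, we obtain
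\begin{equation}\label{eq:unroll}
\frac{\Xi-1}\gamma\le-(\alpha-6\Gamma\tau)\mathcal R+\frac32\eta^2\sum_t\big(\sigma_t^2+\|\zeta_t\|_*^2\big)
+\sup_{u\in X}\eta\sum_t\ip{\hat h_t'-h(s_t')}{u-x_t}.
\end{equation}

Let $I_a$ be the set of leaves below the second child $a_2$ of $a$, with $I_a=\{a\}$ if $a$ is a leaf. The differences telescope:
\[
\hat h_t'-h(s_t')=\big(\wt h(s_t')-h(s_t')\big)+\big(\hat h_0-\wt h(s_0)\big)+\sum_{a:\,t\in I_a}\zeta_a .
\]
By \eqref{eq:approx}, the first term contributes at most $\eta KG\delta\le\tau$ to \eqref{eq:unroll}. By Lemma~\ref{lem:sk} and $\|\wt Y(s_0)\|_{\tr}\le2$, the second contributes at most $2q\tau$ in expectation.

For the third term, put $Z_a=\eta|I_a|\zeta_a$ and $V=\eta^2\E\sum_a\sigma_a^2$. A node of level $\ell$ has $|I_a|\le2^\ell$, so \eqref{eq:noise} gives $\sum_a\E\|Z_a\|_*^2\le q^2V$. The contribution of the third term equals
\[
\sum_a\ip{Z_a}{x_0-x(s_a')}+\Big\langle\sum_aZ_a,u-x_0\Big\rangle
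+\sum_{a\text{ internal}}\ip{Z_a}{x(s_{a_2})-\bar x_{a_2}} .
\]
The first sum has mean zero, because $s_a'$ is determined before $\zeta_a$ is drawn. By (F3), the supremum of the second expression has mean at most $\sqrt{q^3V}\le\frac12+\frac12q^3V$. By Lemma~\ref{lem:tree} and Young's inequality, the last sum is at most $\frac\alpha4\mathcal R+\frac8\alpha\sum_a\|Z_a\|_*^2$.

The total coefficient of $V$ is at most $\frac32+q^2(\frac32+16N)+\frac12q^3\le10q^3N$. Hence
\[
\frac{\E\Xi-1}\gamma\le-\Big(\frac{3\alpha}4-6\Gamma\tau\Big)\E\mathcal R+10q^3NV+\frac12+3q\tau .
\]
Lemma~\ref{lem:tree} gives $V\le12\tau^2(\Gamma\,\E\mathcal R+4\Gamma^2N)$. With the chosen $\tau$,
\[
6\Gamma\tau\le\frac\alpha8,\qquad 10q^3NV\le\frac\alpha8\E\mathcal R+\frac1{20},\qquad 3q\tau\le\frac1{20}.
\]
So $(\E\Xi-1)/\gamma\le1-\frac\alpha2\E\mathcal R$, and the claim follows from $\frac12\le\gamma\le1$.
\end{proof}

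We now fix the parameters:
\begin{equation}\label{eq:par}
\Theta=2+\Omega+2\ln d,\qquad\Gamma=200N^2\Theta,\qquad\eta=\frac1{100q^{3/2}N\Gamma G}.
\end{equation}
The theorem is stated in the original units.

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{a1}--\ref{a3} hold. Let $\mathcal L=L_FD^2+\Lambda(L_{yx}D+L_{xx}D^2)$ and $0<\eps\le\mathcal L$. Run Algorithm~\ref{alg} with \eqref{eq:par}, where $K$ is the least power of two with $\eta K\ge8\Theta\Lambda/\eps$. Then $K=\wt O(\mathcal L/\eps)$, and with probability at least $3/4$,
\begin{equation}\label{eq:guar}
\viol(\bar x)\le\eps/\Lambda,\qquad
\ip{F(u)}{\bar x-u}-\Lambda\ip{\bar Y}{A(u)}\le\eps\quad\text{for all }u\in X .
\end{equation}
In particular, $\bar x$ is an $\eps$-solution. The method uses $2K$ evaluations of $F$ and of $x(\cdot)$, and
\[
\wt O\Big(\frac{\mathcal L}\eps\sqrt{1+\frac{\Lambda L_{yy}}\eps}\Big)
\]
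oracle calls. Only $O(KN)$ of these calls use $\nabla_xg$.
\end{theorem}

\begin{proof}
Work in the rescaled units, with the capped run. For every $u\in X$ we have $\omega^*(\theta)-\ip\theta u\ge-\Omega$. Together with \eqref{eq:phi}, this gives
\[
\Xi+\Omega\ge\bar w\big(\ip{F(u)}{\bar x-u}-\ip{\bar Y}{A(u)}\big),\qquad
\Xi+\Omega+2\ln d\ge\bar w\viol(\bar x)\ge0 .
\]
For the second inequality, take $u=x^*$ and use Assumption~\ref{a2} and $A(x^*)\preceq0$.

Thus $\Xi+\Omega+2\ln d+\frac\alpha4\mathcal R$ is nonnegative, and its mean is at most $\Theta$ by Proposition~\ref{prop}. With probability at least $3/4$ it is at most $4\Theta$. On this event $\mathcal R\le32N\Theta$, and both error measures are at most $4\Theta/\bar w\le8\Theta/(\eta K)$. Undoing the scaling gives \eqref{eq:guar}.

Every state at which $\wt Y$ is used is reached from $s_0$ by at most $N$ moves $s_a\to s_a'$ at distinct nodes. Each such move changes $Y$ by at most $\sqrt{4\Gamma\rho_a}$ in trace norm. On the same event, therefore,
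\[
\tr Y(s)\le1+\sqrt{4\Gamma N\mathcal R}\le1+0.8\,\Gamma<\Gamma .
\]
So the cap is never used, and Algorithm~\ref{alg} coincides with the capped run for the same random draws.

Finally, $1/(\eta G)$ is polylogarithmic in $K$, $n$ and $d$. In the original units this gives $K=\wt O(\mathcal L/\eps)$ and $\eta K=\wt O(\Lambda/\eps)$. By (F5), $\deg\pi=\wt O(\sqrt{1+\Lambda L_{yy}/\eps})$. All sketches together need $O(KN)$ products with matrices $\wt Y$ and $O(KN)$ evaluations of $\nabla_xg$.
\end{proof}

\section{Lower Complexity Bounds}

A method \emph{solves} a class of problems with $T$ calls if, on every instance, it makes at most $T$ oracle calls and returns an $\eps$-solution with probability at least $3/4$. Its other computations are unrestricted.

The hard instances hide the solution in the kernel of a Wishart matrix. Fix $r$, and let $\mathcal W_k$ be the law of $HH^\top$ for a standard Gaussian $H\in\R^{k\times(k-r)}$. The kernel of such a matrix is a uniformly random subspace of dimension $r$. Rotating the first row of $H$ onto a coordinate axis gives the Bartlett decomposition, valid in any fixed orthonormal basis:
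\begin{equation}\label{eq:bart}
W=\begin{pmatrix}\sqrt a\\ \xi\end{pmatrix}\begin{pmatrix}\sqrt a\\ \xi\end{pmatrix}^{\!\top}
+\begin{pmatrix}0&0\\0&W'\end{pmatrix},\qquad
\ker W=\begin{pmatrix}-\xi^\top/\sqrt a\\ I\end{pmatrix}\ker W' .
\end{equation}
Here $a\sim\chi^2_{k-r}$, $\xi\sim\mathcal N(0,I_{k-1})$ and $W'\sim\mathcal W_{k-1}$ are independent.

In this section $W\sim\mathcal W_d$. The matrix $E\in\R^{d\times2r}$ consists of the first $2r$ coordinate vectors, and $\Pi$ is the orthogonal projector onto $E^\top\ker W\subset\R^{2r}$. Almost surely $\Pi$ has rank $r$.

\begin{lemma}\label{lem:ker}
There is an absolute constant $c_1>0$ with the following property. Let $r\ge8$ and $d\ge16r$. Suppose an algorithm makes at most $c_1d$ adaptive products with $W$, and outputs a symmetric $2r\times2r$ matrix $Z$ with $\tr Z=0$ and $\|Z\|_\op\le1.1$. Then $\E\ip Z\Pi\le r/20$.
\end{lemma}

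The proof is in Section~\ref{app}.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Consider the problems satisfying Assumptions~\ref{a1}--\ref{a3} with $F=0$, $m=\Lambda=1$, an affine map $A$, and an $\ell_p$ ball $X$.
\begin{enumerate}
\item[(a)] Let $p\in[1,2]$ and $C\eps\le L_{yx}D\le L_{yy}$. Solving this class requires at least
\[
c\,\frac{L_{yx}D}\eps\sqrt{\frac{L_{yy}}\eps}\quad\text{calls.}
\]
\item[(b)] Let $p=2$ and $C\eps\le MD\le\min\{L_{yx}D,L_{yy}\}$. Solving the subclass in which $A$ is $M$-Lipschitz requires at least
\[
c\,\min\Big\{\frac{L_{yx}D}\eps,\frac{M^2D^2}{\eps^2}\Big\}\sqrt{\frac{L_{yy}}\eps}\quad\text{calls.}
\]
\end{enumerate}
The hard instances have index dimension proportional to the stated bound, and $n$ is at most of the order of its square.
\end{theorem}

\begin{proof}
\emph{The instance.} Let $r$ be a large power of two and let $d\ge16r$. Consider the $2r\times2r$ tensor products of the four matrices
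\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
They are orthogonal matrices, they form an orthogonal basis, and each is symmetric or skew-symmetric. So the symmetric ones other than $I$ form an orthogonal basis $B_1,\dots,B_n$ of the traceless symmetric matrices. Here $n\le4r^2$ and $\|B[x]\|_\Fr^2=2r\|x\|_2^2$.

Put $\kappa=1200\eps$, $S=\diag(\sqrt{r/d}\,I_{2r},I_{d-2r})$ and $X=\{x:\|x\|\le n^{1/p-1/2}\}$. Define
\[
A(x)=\kappa\diag\Big(E(I-B[x])E^\top-\frac{50d}{r^2}SWS,\quad B[x]-I,\quad-B[x]-I\Big).
\]
An oracle call can be answered with one product with $W$.

\emph{A likely event.} Eliminate the last $d-2r$ coordinates by \eqref{eq:bart}. This gives $W\succeq EW_0E^\top$, where $W_0\sim\mathcal W_{2r}$ and $\ker W_0=E^\top\ker W$. Also, $\ker W$ is distributed as the range of a Gaussian $d\times r$ matrix. By (F6), if $r$ exceeds an absolute constant, then with probability at least $0.9$,
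\begin{equation}\label{eq:good}
\|W\|_\op\le9d,\qquad W\succeq\frac r{25}E(I-\Pi)E^\top,\qquad
|E^\top v|^2\ge\frac r{225d}|v|^2\quad\text{for }v\in\ker W .
\end{equation}

\emph{Feasibility.} Define $x^*$ by $B[x^*]=2\Pi-I$. Then $\|x^*\|_2=1$, so $x^*\in X$. Under \eqref{eq:good},
\[
\frac{50d}{r^2}SWS\succeq2E(I-\Pi)E^\top=E(I-B[x^*])E^\top .
\]
Hence $A(x^*)\preceq0$, and Assumption~\ref{a2} holds because $F=0$.

\emph{A solution reveals $\Pi$.} Assume \eqref{eq:good} and $\viol(x)\le\eps$, and put $Z=B[x]$. The last two blocks give $\|Z\|_\op\le1.1$. For $v\in\ker W$, let $y=S^{-1}v$ and $z=E^\top y=\sqrt{d/r}\,E^\top v$. Then $|y|^2\le|z|^2+|v|^2\le226|z|^2$. Testing the first block with $y$ gives
\[
z^\top(I-Z)z\le226(\eps/\kappa)|z|^2\le0.2|z|^2 .
\]
These vectors $z$ fill the range of $\Pi$, so $\ip Z\Pi\ge0.8r$.

\emph{Counting calls.} Suppose a method solves all instances satisfying \eqref{eq:good} with $c_1d$ calls. Run it on the random instance for at most that many calls. Let $Z=B[x]$ for its output $x$, and let $Z=0$ if there is no output or if $\|B[x]\|_\op>1.1$. Then $\ip Z\Pi\ge0.8r$ with probability at least $0.9\cdot\frac34=0.675$.

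On the other hand, $\ip Z\Pi+1.1r\ge0$ always. By Lemma~\ref{lem:ker} and Markov's inequality, the same probability is at most $1.15/1.9<0.61$. This is a contradiction.

\emph{Choice of $r$ and $d$.} We have $\tn{\partial A}\le\kappa n^{1/q}$. Its product with the diameter of $X$ is at most $2\kappa\sqrt n\le4\kappa r$. Under \eqref{eq:good},
\[
\|A(x)\|_\op\le\kappa\big(1+\|B[x]\|_\op+450d^2/r^2\big).
\]
On $X$ we have $\|B[x]\|_\op\le\|x\|_1\le2r$. If $p=2$, then $\|B[x]\|_\op\le\sqrt{2r}$ on $X$, and the Lipschitz constant of $A$ times the diameter is at most $2\kappa\sqrt{2r}$.

For (a), let $r$ be the largest power of two with $8\kappa r\le L_{yx}D$. For (b), require in addition that $4\kappa\sqrt{2r}\le MD$. In both cases take $d=\lfloor r\sqrt{L_{yy}/(900\kappa)}\rfloor$. If $C$ is large, then $r$ is large and $d\ge16r$. After rescaling $x$ so that $X$ has diameter $D$, all the prescribed constants are respected, and $c_1d$ has the claimed order.
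\end{proof}

Theorem~\ref{thm:upper} matches (a), and the first term of (b), up to logarithms. The subgradient method with randomized Lanczos \cite{KW} matches the second term of (b).

\section{Application to Semidefinite and Robust Optimization}

\subsection{Eigenvalue Minimization and Semidefinite Feasibility}

Let $C_1,\dots,C_n$ be symmetric $d\times d$ matrices with $\|C_j\|_\op\le1$, and let $\Delta_n$ be the simplex. Consider
\begin{equation}\label{eq:sdp}
\min_{x\in\Delta_n}\lambda_{\max}(C[x])=\max_{Y\succeq0,\ \tr Y=1}\ \min_j\ip{C_j}Y .
\end{equation}
A call at $(x,v)$ returns $C[x]v$ and $(v^\top C_jv)_{j\le n}$.

\begin{corollary}\label{cor:sdp}
For $\eps\le1$, a pair $(x,Y)$ with duality gap at most $\eps$ in \eqref{eq:sdp} can be found, with probability at least $3/4$, using $\wt O(\eps^{-3/2})$ calls. The matrix $Y$ is given implicitly, as the normalization of a sum of $\wt O(1/\eps)$ matrix exponentials. Conversely, finding an $\eps$-minimizer $x$ requires $\Omega(\eps^{-3/2})$ calls, already for $n=O(\eps^{-2})$ and $d=O(\eps^{-3/2})$.
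\end{corollary}

\begin{proof}
Take $p=1$, $X=\Delta_n\times[-1,1]$, $F=(0,1)$ and $A(x,t)=C[x]-tI$. Assumption~\ref{a2} holds with $\Lambda=1$, and all other constants are at most $4$. Apply Theorem~\ref{thm:upper} with accuracy $\eps/2$, and put $Y=\bar Y/\tr\bar Y$. The first part of \eqref{eq:guar} gives $\lambda_{\max}(C[\bar x])\le\bar t+\eps/2$. The second part, at $u=(e_j,\ip{C_j}Y)$, gives $\bar t\le\ip{C_j}Y+\eps/2$ for every $j$.

For the converse, use Theorem~\ref{thm:lower}(a) with $p=1$ and $L_{yx}D=L_{yy}=1$. Let the $C_j$ be the values of $A$ at the vertices of $X$. Each call still takes one product with $W$. The optimal value is at most $0$, so an $\eps$-minimizer has violation at most $\eps$.
\end{proof}

The improvement also holds for arithmetic operations. Let $\mathrm{nnz}\ge n+d$ bound the total number of nonzero entries, and choose $\omega$ to be entropic in $x$ and quadratic in $t$. A call costs $O(\mathrm{nnz})$, and the linear algebra in a sketch of size $k$ costs $O(dk^2)$. The total is $\wt O(\mathrm{nnz}\,\eps^{-3/2}+d\,\eps^{-2})$, compared with $\wt O(\mathrm{nnz}\,\eps^{-5/2})$ in \cite{CDST}. That method, unlike ours, returns $Y$ as an explicit sum of rank-one matrices.

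\subsection{Robust Quadratic Optimization}\label{sec:robust}

Now let $g_i(x,y)=\binom1y^{\!\top}Q_i(x)\binom1y$ on the unit ball. Suppose that each map $x\mapsto v^\top Q_i(x)v$ is convex, and that $\diag(Q_1,\dots,Q_m)$ satisfies Assumption~\ref{a3}. Suppose also that Assumptions~\ref{a1} and~\ref{a2} hold, with $\viol$ the largest violation of these constraints. The convexity condition holds for \eqref{eq:rq}, where
\[
v^\top Q(x)v=\Big|\sum_{k\ge0}v_kP_kx\Big|^2+v_0^2(c^\top x+c_0).
\]

\begin{corollary}
For these constraints, an $\eps$-solution can be found within the bounds of Theorem~\ref{thm:upper}, with $\mathcal L$ replaced by $\mathcal L+m\Lambda L_{yy}$. Conversely, a single constraint \eqref{eq:rq} with bounded Lipschitz and smoothness constants requires $\Omega(\eps^{-3/2})$ calls in the $\ell_1$ geometry and $\Omega(\eps^{-5/2})$ calls in the Euclidean geometry.
\end{corollary}

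\begin{proof}
By the S-lemma, $g_i(x,\cdot)\le0$ on the ball if and only if
\[
A_i(x,t):=Q_i(x)+t_i\diag(1,-I)\preceq0\quad\text{for some }t_i\ge0 .
\]
The corner entry shows that $t_i\le L_{yy}$. Append the variables $Dt_i/(mL_{yy})\in[0,D/m]$ to $x$, and extend $F$ by zero. On the ball, $g_i(x,y)\le2[\lambda_{\max}(A_i(x,t))]_+$. So the new problem satisfies our assumptions with the constants $2D$, $2\Lambda$, $2L_{yy}$ and $L_{yx}+mL_{yy}/D$. An $\eps/2$-solution of it yields an $\eps$-solution of the original problem.

For the converse, take the instances of Theorem~\ref{thm:lower} with $D=M=L_{yy}=1$. Use part (a) with $p=1$ and $L_{yx}=1$, or part (b) with $L_{yx}=1/\eps$. Put $g(x,y)=|(I+A(x))y|^2-1$. After appending to $x$ a coordinate fixed at $1$, this has the form \eqref{eq:rq}. Its gradient takes two products with $W$. Since $I+A(x)\succeq0$, we have $\max_{|y|\le1}g(x,y)=(1+\lambda_{\max}(A(x)))^2-1$. Hence the feasible set is unchanged, and the violation is at least $2\viol(x)$.
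\end{proof}

\section{Conclusion}

For semi-infinite constraints that are quadratic over a ball, losing concavity in the index costs a factor $\eps^{-1/2}$ in gradient evaluations, up to logarithms, when smoothness is measured as in Assumption~\ref{a3}. Under Euclidean Lipschitz bounds alone it costs a factor $\eps^{-3/2}$.

Our optimality claims concern $\eps$, $L_{yx}$, $M$ and $L_{yy}$. We do not claim optimal dependence on $L_F$, $L_{xx}$, $\Lambda$ or $m$. The constants and logarithmic factors have not been optimized, and we report no numerical experiments.

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:ker}}\label{app}

By conditioning on its random seed, we may assume that the algorithm is deterministic. Let it make $T\le c_1d$ products, where $c_1\le\frac12$.

\emph{The conditional law.} As in \cite{BHSW}, after $t$ products we can write
\[
W=W_t^{\rm known}+O_tW_tO_t^\top,\qquad E^\top\ker W=H_t\ker W_t .
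\]
The matrices $W_t^{\rm known}$, $O_t\in\R^{d\times(d-t)}$ and $H_t\in\R^{2r\times(d-t)}$ are determined by the history. Conditionally on the history, $W_t\sim\mathcal W_{d-t}$.

This holds for $t=0$ with $O_0=I$ and $H_0=E^\top$. Given the next query $v$, rotate $\R^{d-t}$ so that $O_t^\top v$ is a multiple of $e_1$. Reveal the pair $(a,\xi)$ of \eqref{eq:bart} for $W_t$. This determines $Wv$, and it proves the claim for $t+1$ with
\[
H_{t+1}=H_t\begin{pmatrix}z^\top\\ I\end{pmatrix},\qquad z=-\xi/\sqrt a .
\]

Put $\Sigma_t=H_tH_t^\top$, let $\mu_1^2,\dots,\mu_{2r}^2$ be its eigenvalues, and define
\[
\Psi_t=2\ln\det\frac{I+\Sigma_t}2-\ln\det\Sigma_t=2\sum_i\ln\frac{\mu_i+\mu_i^{-1}}2 .
\]
Then $\Psi_0=0$ and every summand is nonnegative. We show that one product increases $\E\Psi_t$ by $O(r/d)$. In the next two steps, expectations are conditional on the history, $k=d-t$, and $l=k-2r$. Note that $k-r-2\ge l-3\ge d/4$.

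\emph{The first determinant.} We have $\E z=0$ and $\E|z|^2=1+\beta$, where
\[
\beta=\frac{r+1}{k-r-2}\le\frac{4(r+1)}d .
\]
With $h=H_te_1$, it follows that $\E\Sigma_{t+1}=\Sigma_t+\beta hh^\top$. Since $hh^\top\preceq\Sigma_t$, concavity of $\ln\det$ gives
\[
\E\ln\det(I+\Sigma_{t+1})-\ln\det(I+\Sigma_t)\le\ln\big(1+\beta h^\top(I+\Sigma_t)^{-1}h\big)\le\beta .
\]

\emph{The second determinant.} Suppose $\Sigma_t$ is nonsingular. Choose an orthonormal basis of the row space of $H_t$ of the form $(\nu,f),(0,f_2),\dots,(0,f_{2r})$. Right multiplication by $\binom{z^\top}{I}$ maps these rows to $f+\nu z,f_2,\dots,f_{2r}$.

Let $z_\perp$ be the projection of $z$ onto the orthogonal complement of $f_2,\dots,f_{2r}$. This complement has dimension $l$ and contains $f$. Comparing Gram determinants gives
\[
\det\Sigma_{t+1}/\det\Sigma_t=|f+\nu z_\perp|^2,\qquad |f|^2=1-\nu^2 .
\]
In particular, $\Sigma_{t+1}$ is almost surely nonsingular. Let $\vartheta$ be the angle between $z_\perp$ and $f$, or any fixed direction of the complement if $f=0$. Then
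\[
|f+\nu z_\perp|^2\,|f-\nu z_\perp|^2\ge\big(1-\nu^2+\nu^2|z_\perp|^2\big)^2\sin^2\vartheta .
\]
By the symmetry of $z$ and the concavity of the logarithm,
\[
\E\ln|f+\nu z_\perp|^2\ge\nu^2\,\E\ln|z_\perp|^2+\tfrac12\E\ln\sin^2\vartheta .
\]
Now $|z_\perp|^2$ is a ratio $\chi^2_l/\chi^2_{k-r}$, and $\sin^2\vartheta$ is a ratio $\chi^2_{l-1}/\chi^2_l$. Jensen's inequality gives $\ln(j-2)\le\E\ln\chi^2_j\le\ln j$. Therefore
\[
\E\ln\det\Sigma_{t+1}-\ln\det\Sigma_t\ge\ln\frac{l-2}{k-r}+\frac12\ln\frac{l-3}l\ge-\frac{4r+14}d .
\]
The two determinant bounds show that a product increases $\E\Psi_t$ by at most $(12r+22)/d\le16r/d$. Hence $\E\Psi_T\le16c_1r$.

\emph{The subspace is still nearly uniform.} Given the final history, $\ker W_T$ is distributed as the span of $r$ independent standard Gaussian vectors. Thus $E^\top\ker W$ has the conditional law of $\Sigma_T^{1/2}\mathcal Z_0$, where $\mathcal Z_0$ is a uniform $r$-dimensional subspace of $\R^{2r}$ that is independent of the history. Couple the subspaces in this way, and let $\Pi_0$ project onto $\mathcal Z_0$. Since $\E\Pi_0=I/2$ and $\tr Z=0$, we have $\E\ip Z{\Pi_0}=0$.

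Let $b$ count the eigenvalues $\mu_i$ of $\Sigma_T^{1/2}$ with $|\mu_i-1|>0.01$. Each of them contributes at least a positive absolute constant to $\Psi_T$. So $\E b\le3\cdot10^{-4}r$ if $c_1$ is small enough.

The span of the remaining eigenvectors meets $\mathcal Z_0$ in dimension at least $r-b$. Every unit vector $v$ in this intersection is within $0.01$ of $\Sigma_T^{1/2}v$, which lies in the range of $\Pi$. Consequently,
\[
\|\Pi-\Pi_0\|_\Fr^2=2\|(I-\Pi)\Pi_0\|_\Fr^2\le2(b+10^{-4}r).
\]
By the Cauchy--Schwarz inequality,
\[
\E\ip Z\Pi=\E\ip Z{\Pi-\Pi_0}\le1.1\sqrt{2r}\,\sqrt{8\cdot10^{-4}r}<r/20 .
\]
This proves the lemma. \qed

\end{document}
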